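# Instance-Optimal Reviewer Assignment in Peer Review

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to assign reviewers to papers so that a conference makes as few wrong accept/reject decisions as possible. Earlier statistical guarantees concern the worst similarity matrix in a class. We seek a guarantee for the matrix at hand. For $m$ papers with $\lambda$ reviewers each, we first determine, up to universal constants, the expected number of wrong decisions under every assignment, for every log-concave distribution of paper quality. The formula shows that an exactly max-min fair assignment can make $\Omega(m)$ times more errors than necessary. We then give a deterministic algorithm whose expected number of errors is within a universal constant of the optimum on every similarity matrix. It runs in time $N^{O(\log\log\lambda)}$ on inputs of length $N$, which is polynomial for every fixed $\lambda$. The same algorithm approximately minimizes any sum of polynomially varying losses of review quality, and it can also enforce a fairness floor.

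## 1 Introduction

A conference collects reviews in order to decide which papers to accept. The reliability of those decisions depends on who reviews what, and at large conferences an algorithm makes that choice. It is therefore natural to judge the algorithm by the number of wrong decisions it leads to.

Stelmakh, Shah and Singh (2018) gave the first statistical analysis of this whole process. Their algorithm, PeerReview4All, approximates the review quality of the worst-off paper within a factor $1/\lambda$. They show that it recovers the top papers at a nearly minimax rate over classes of similarity matrices. However, the matrix that witnesses their main lower bounds is constant, so all assignments are equally good on it. A program chair has one particular matrix, and these results do not say how far an assignment is from the most accurate one for that matrix.

We answer this question when paper qualities are drawn from a distribution. Our first contribution identifies the objective. Let $W_j$ be the total precision of the reviews of paper $j$. Up to universal constants, the expected number of wrong decisions is
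$$\sum_j\min\{u_k,\ g_k/\sqrt{W_j}\},$$
where $u_k$ and $g_k$ depend only on the acceptance rate and the quality distribution. Neither max-min fairness nor total similarity approximates this objective within any constant, even for $\lambda=1$.

Our second and main contribution is an algorithm that minimizes the objective within a constant independent of $\lambda$, of the conference size and of the similarities. It rests on a self-improvement theorem. A suitable $\beta$-approximation can be converted, with polynomially many calls, into an $O(\beta^{5/6})$-approximation. Starting from a single bipartite matching, $O(\log\log\lambda)$ conversions reach a constant.

Third, the method covers every loss that varies at most polynomially with review quality. This gives guarantees for accuracy under a fairness constraint, for correlated reviews, and for generalized-mean welfare in fair division.

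Section 2 reviews related work and Section 3 states the problem. Section 4 describes the algorithm. Sections 5 and 6 give its approximation and statistical guarantees. Section 7 contains all proofs, and Section 8 discusses limitations.

## 2 Related literature

**Reviewer assignment.** Existing methods optimize total similarity (Charlin and Zemel, 2013), max-min fairness (Garg et al., 2010; Stelmakh et al., 2018), or a combination of the two (Kobren et al., 2019). Others add envy-freeness (Payan and Zick, 2022), randomization (Jecmen et al., 2020) or diversity (Cui et al., 2026). We know of none that approximates the error of the final decisions on each instance.

**Fair division.** Max-min assignment contains the Santa Claus problem (Bansal and Sviridenko, 2006). That problem has an $N^\varepsilon$-approximation in polynomial time and a polylogarithmic one in quasi-polynomial time (Chakrabarty et al., 2009). For its arborescence special case (Bateni et al., 2009; Bamas and Rohwedder, 2023), Li (2026) obtains a constant in time $N^{O(\log N)}$. Azar et al. (2026) prove conditional lower bounds. Our objective is closer to generalized-mean welfare with a negative exponent. For that problem, Barman et al. (2020) and Chaudhury et al. (2021) give ratios linear in the number of agents.

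**Statistical aspects.** Separable objectives are used to divide a common sampling budget in top-$k$ selection, for example by Goldberger and Rudi (2026). In our setting the precision of a review depends on the reviewer–paper pair, and this makes even a separable objective hard to optimize.

**Borrowed techniques.** Trying every top-level choice and recursing follows the recursive greedy method of Charikar et al. (1999). Thinning bundles to shorten chains of displacement appears in Bateni et al. (2009) and Chakrabarty et al. (2009). Our solvers preserve one part of the cost exactly, as in Jain and Vazirani (2001). Grouping items by sorted weight is the rounding idea of Shmoys and Tardos (1993). The statistical upper bound combines coordinate resampling (Efron and Stein, 1981) with the factor-two bound of Cover and Hart (1967).

## 3 Problem setting

### 3.1 Preliminaries and notation

There are $m\ge2$ papers and $n$ reviewers. An assignment $A$ is *feasible* if every paper has exactly $\lambda$ distinct reviewers, every reviewer has at most $\mu$ papers, and no assigned pair has a conflict of interest. We assume $n\mu\ge m\lambda$ and, without loss of generality, $\mu\le m$. We also assume throughout that

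- $\lambda\le n/8$;
- each paper conflicts with at most $n/8$ reviewers, and each reviewer with at most $m/8$ papers.

Reviewer $i$ and paper $j$ have a similarity $s_{ij}$. As in Stelmakh et al. (2018), a known decreasing function $h$ gives the noise variance $h(s_{ij})$ of the review. We call $w_{ij}=1/h(s_{ij})$ its *precision* and assume it is a positive rational. With $\mathcal R_A(j)$ denoting the reviewers of paper $j$, put
$$W_j(A)=\sum_{i\in\mathcal R_A(j)}w_{ij},\qquad \Gamma(A)=\min_jW_j(A).$$
Thus $\Gamma$ is the max-min fairness objective. We write $N$ for the input length, and read $\log\log\lambda$ as $1$ for small $\lambda$.

Our algorithmic result allows a more general input. Each paper may have an explicit *list* of nonnegative weight functions on the reviewers. In that case $W_j(A)$ is the largest total weight of $\mathcal R_A(j)$ under a function in the list. Only Corollary 3 uses lists with more than one member.

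### 3.2 Accuracy objective

The qualities $\theta_1,\dots,\theta_m$ are independent with a common log-concave density $g$ and distribution function $G$. Examples include the Gaussian, uniform, logistic and exponential laws. Given the qualities, the assigned reviewers report independent scores $y_{ij}\sim\mathcal N(\theta_j,1/w_{ij})$.

Fix $1\le k<m$, and let $\mathcal T_k^*$ be the set of the $k$ best papers. The *risk* of an assignment is
$$R(A)=\inf_{\widehat{\mathcal T}}\ \mathbb E\,\big|\widehat{\mathcal T}\,\triangle\,\mathcal T^*_k\big|,$$
where the infimum ranges over all rules that accept $k$ papers on the basis of the scores. It is the expected number of wrong decisions when the reviews are used as well as possible.

We will reduce the minimization of $R$ to that of a sum $\sum_j\varphi_j(W_j(A))$. For a positive integer $p$, call a loss $\varphi:[0,\infty)\to[0,\infty]$ *$p$-regular* if it is non-increasing, finite on $(0,\infty)$, and
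$$\varphi(W/t)\le t^p\varphi(W)\qquad\text{for all } t\ge1,\ W>0. \tag{1}$$
Finite values at rational arguments are assumed to be rational and computable in polynomial time.

## 4 Reviewer assignment algorithm

### 4.1 Allocations and solvers

The recursion needs a slightly more abstract problem. An *instance* has a set of items and two kinds of agents.

- A *paper* $j$ holds at most $\lambda$ items. It chooses a weight function $w$ from its list and pays $\varphi_j(w(X_j))$ for its bundle $X_j$, where $\varphi_j$ is $p$-regular. Items of weight zero are always discarded.
- A *unit agent* holds at most one item. It has an arbitrary cost in $[0,\infty]$ for each item and for holding nothing. When weights are needed, its item has weight one.

An *allocation* $X$ gives disjoint bundles to the agents and records the chosen weight functions. A paper is *spread* if it holds at least two items. Let $D(X)$ be the total cost of the spread papers and $L(X)$ the total cost of all other agents. Define
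$$\operatorname{cost}_K(X)=L(X)+K\,D(X).$$

A *$\beta$-solver* takes an instance and an integer $K\ge1$, and returns an allocation $X$ such that
$$\operatorname{cost}_K(X)\le L(Y)+\beta K\,D(Y)\qquad\text{for every allocation }Y. \tag{2}$$
The coefficient of $L(Y)$ is exactly one. This lets us use a solver to price a small change to an allocation without paying a factor $\beta$ on the unchanged part.

A minimum-cost matching is a $\lambda^p$-solver, because every spread paper of $Y$ could keep only its heaviest item.

An allocation is *balanced* if no spread paper gets more than half of its weight from one item. To *balance* an allocation, replace each offending bundle by its heaviest item. By (1), this does not increase $\operatorname{cost}_K$ when $K\ge2^p$.

### 4.2 Algorithm

We now turn a $\beta$-solver into a better one. The algorithm keeps two separate uses of the same items. The first is a matching in which a paper may take an *exit* instead of an item. The second is a *pool*, which consists of an allocation to all agents together with *reserves* of items set aside to back the exits. The $\beta$-solver is used to make room for reserves in the pool. At the end, a small portion of the pool is mixed into the matching. Each exiting paper then receives a share of its reserve, and only a small share of the pool's excess cost is inherited.

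Given $\beta$ and $K$, set
$$d=(p+1)(2p+1),\quad q=\max\{4,\lceil\beta^{1/d}\rceil\},\quad \eta=q^p,\quad H=2^{p+1}K,\quad \kappa=2\cdot4^p .$$
Let $X$ be the balanced output of the $\beta$-solver with parameter $H$. If its cost is infinite, then so is the cost of every allocation, and we return $X$.

**Requests.** Let $b=\lceil\log_2\lambda\rceil$. A *profile* for a weight function $w$ is a non-increasing sequence $\pi$ of at most $\lambda$ numbers with three properties:

- $\pi_1$ is the positive weight of some item;
- every entry equals $2^{-i}\pi_1$ for some $i\in\{0,\dots,b\}$;
- for each such $i$, the number of entries that are at least $2^{-i}\pi_1$ is a power of two.

Write $|\pi|$ for the sum of the entries. A *request* $r=(j,w,\pi)$ consists of a paper, one of its weight functions, and a profile with $\pi_1\le|\pi|/(16q)$.

**Exits.** A spread paper $j$ of $X$ has an *old exit* if its heaviest item weighs at most $w(X_j)/(2q)$. The fee of this exit is $H\varphi_j(w(X_j)/(2q))$. A request $(j,w,\pi)$ offers paper $j$ an exit with fee $H\varphi_j(|\pi|/(16q))$.

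For a set $Q$ of requests, let $V(Q)$ be the least total cost when every agent either holds at most one item or pays for one exit. The available exits are the old ones and those of $Q$. Computing $V(Q)$ is a minimum-cost matching problem.

**The pool.** The pool consists of a balanced allocation $P$ and a reserve for each granted request. Reserves are disjoint from one another and from the bundles of $P$. An item $e$ in the reserve of $r=(j,w,\pi)$ has a *nominal weight* $\nu(e)\le w(e)$. The nominal weights in that reserve form a subsequence of $\pi$.

Items held by reserves or by spread papers have prices:
$$\operatorname{price}(e)=\begin{cases}8q\,\gamma_r\,\nu(e)/|\pi| & \text{if $e$ is in the reserve of } r=(j,w,\pi),\\[2pt] \kappa H\,\varphi_j(w(P_j))\,w(e)/w(P_j)&\text{if $e\in P_j$ and $j$ is spread.}\end{cases}$$
Here $\gamma_r$ is the decrease in $V$ recorded when $r$ was granted.

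> **Subroutine 1: evaluating a request $r=(j,w,\pi)$**
>
> 1. Remove from the instance all papers that are spread in $P$.
> 2. For each priced item $e$, add a unit agent called its *guard*. The guard pays $0$ for $e$, pays $\operatorname{price}(e)$ for holding nothing, and pays $\infty$ otherwise.
> 3. For each entry $\pi_t$, add a unit agent called a *claimant*. It pays $0$ for any item $e$ with $w(e)\ge\pi_t$, and $\infty$ in every other case.
> 4. Run the $\beta$-solver with parameter $\kappa H$, and balance its output to get $P'$.
> 5. Return $P'$ and $\Delta(r)=\operatorname{cost}_{\kappa H}(P')-L(P)$.

> **Algorithm 1: Reserve-and-Mix**
>
> 1. Set $P=X$ and $Q=\emptyset$.
> 2. Write $\gamma(r)=V(Q)-V(Q\cup\{r\})$. While some request has $\gamma(r)>0$ and $\Delta(r)\le\gamma(r)/\eta$, grant it: record $\gamma_r=\gamma(r)$, add $r$ to $Q$, and update the pool by Lemma 4.
> 3. Call a granted request *live* if its reserve still has nominal weight at least $|\pi|/8$. Compute an optimal matching $B$ for $V(Q_{\rm live})$.
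> 4. Use Lemma 3 to mix $B$ with $X$, serving the papers that take old exits. Mix the result with $P$, serving the other exiting papers from their reserves. Call the outcome $Z$.
> 5. Return whichever of $X$, $P$ and $Z$ has the smallest $\operatorname{cost}_K$.

The *depth-$\ell$ algorithm* starts from minimum-cost matching and applies Algorithm 1 to it $\ell$ times. Section 7.2 explains how reviewer assignment is encoded as an instance and how the output is completed to a feasible assignment.

## 5 Approximation guarantees

### 5.1 Regular losses

**Theorem 1 (self-improvement).** *For every $p$ there is a constant $c_p\ge1$ such that, for every $\beta\ge1$, Algorithm 1 turns a $\beta$-solver into a $c_p\beta^{1-1/d}$-solver. It uses polynomially many calls and polynomial additional time.*

**Theorem 2.** *For every $p$ there is a constant $C_p$ with the following property. For any $p$-regular losses and any $\ell\ge0$, the depth-$\ell$ algorithm returns a feasible assignment $A$ with*
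$$\sum_j\varphi_j(W_j(A))\ \le\ C_p\,\lambda^{p(1-1/d)^\ell}\,\min_{A'\text{ feasible}}\sum_j\varphi_j(W_j(A')).$$
*For $\ell\le\ell^*=\lceil d\ln(p\log_22\lambda)\rceil$, it runs in time $N^{O(\ell+1)}$. At depth $\ell^*$ it is a $2C_p$-approximation with running time $N^{O_p(\log\log\lambda)}$.*

Taking $\varphi_j(W)=W^{-p}$ gives a fairness guarantee whose quality does not depend on $\lambda$.

**Corollary 1.** *For every $p$, one can find in time $N^{O_p(\log\log\lambda)}$ a feasible assignment in which, simultaneously for all $t\in\{1,\dots,m\}$, the $t$-th worst paper has precision $\Omega_p\big((t/m)^{1/p}\big)\cdot\max_{A'}\Gamma(A')$.*

Theorem 1 also applies outside peer review.

**Corollary 2.** *Fix a rational $s>0$. Consider indivisible goods and agents with additive valuations $v_j$ and weights $a_j>0$. The generalized mean $\big(\sum_ja_jv_j(X_j)^{-s}\big)^{-1/s}$ can be maximized within a constant factor in time $N^{O_s(\log\log N)}$. If bundles are limited to $\lambda$ goods, the time is $N^{O_s(\log\log\lambda)}$.*

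### 5.2 Comparison to past literature

For $\varphi(W)=W^{-p}$, matching each paper to one strong reviewer guarantees a factor $\lambda^p$. Solving the max-min problem exactly guarantees only a factor $m$. Theorem 2 removes both dependences.

No analogue of Theorem 2 is likely for max-min fairness itself. The Santa Claus problem is the case in which $\mu=1$, $\lambda$ is the number of goods, and the instance is padded with zero-weight reviewers. Azar et al. (2026, Theorem 2) show that, under the Almost-Exponential Time Hypothesis, there is $c>0$ such that it has no $2^{(\log N)^c}$-approximation in time $N^{(\log N)^c}$. Under that hypothesis, regular losses are strictly easier to approximate than fairness.

## 6 Objective-score model

### 6.1 The risk of an assignment

Define
$$u_k=\frac{\min\{k,m-k\}}m,\qquad g_k=g\big(G^{-1}(1-k/m)\big),\qquad \rho(W)=\min\Big\{u_k,\frac{g_k}{\sqrt W}\Big\}.$$
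The number $g_k$ is the density of paper quality at the acceptance cutoff.

**Theorem 3.** *There are universal constants $c_1,c_2>0$ such that, for every log-concave $g$, every $1\le k<m$ and every assignment $A$,*
$$c_1\sum_j\rho(W_j(A))\ \le\ R(A)\ \le\ c_2\sum_j\rho(W_j(A)).$$

The two standard assignment objectives can be far from this one.

**Proposition 1.** *Let $m\ge8$ be even, $k=m/2$, $h(s)=1-s$, and let $g$ be standard normal. For every $\lambda$:*

*(a) there is an instance on which PeerReview4All, run with the transformation $1/h$, is exactly max-min fair and has $\Omega(m)$ times the optimal risk;*

*(b) there is an instance on which maximizing total similarity gives $\Omega(\sqrt m)$ times the optimal risk.*

### 6.2 Instance optimality

We can now state the main result.

**Theorem 4.** *There are a universal constant $C$ and a deterministic algorithm with running time $N^{O(\log\log\lambda)}$ with the following property. Given the assignment problem, $k$, an estimate of $g_k$ within a factor two, and a fairness level $0\le T\le\max_{A'}\Gamma(A')$, it returns a feasible assignment $A$ with*
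$$\Gamma(A)\ge\frac T{2\lambda}\qquad\text{and}\qquad R(A)\le C\min\{R(A'):A'\text{ feasible},\ \Gamma(A')\ge T\}.$$

**Remarks.**

1. With $T=0$, the benchmark is the best assignment and the best decision rule for the given similarity matrix. There is no additive error term.
2. With $T=\max_{A'}\Gamma(A')$, the fairness guarantee is within a factor two of that of PeerReview4All. Proposition 1(a) shows that requiring fairness can greatly increase the best attainable risk.

Reviews may also be correlated. Suppose the scores that a set $\mathcal R$ of reviewers gives to paper $j$ are jointly Gaussian, with mean $\theta_j$ and known nonsingular covariance $\Sigma_{\mathcal R}$, independently across papers. The precision of the paper is then $W_j(\mathcal R)=\mathbf 1^\top\Sigma_{\mathcal R}^{-1}\mathbf 1$.

For example, suppose reviewers from the same school of thought share an error of variance $v$ on each paper. A school whose assigned members have total precision $x$ contributes $x/(1+vx)$. This is concave in $x$, so $W_j$ is submodular.

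**Corollary 3.** *If every $W_j$ is submodular, an assignment with risk within a universal constant of the optimum can be found in time $N^{O(\lambda\log\log\lambda)}$.*

## 7 Proofs

### 7.1 Proof of Theorem 1

In this section $c$ denotes constants that depend only on $p$. We use one classical fact: the value of a maximum-weight bipartite matching is a monotone submodular function of the set of vertices available on one side (Shapley, 1962). Exits can be viewed as private items. Hence $V(\emptyset)-V(Q)$ is monotone and submodular in $Q$.

#### 7.1.1 Auxiliary lemmas

A bundle *dominates* a non-increasing sequence $\pi$ if, for every entry $\pi_t$, its $t$-th heaviest item exists and weighs at least $\pi_t$.

To *deal* a bundle into $s$ piles, sort it by decreasing weight and distribute the items cyclically. Every pile then dominates the weights of the last pile. The item in position $is$ weighs at least the average of positions $is,\dots,is+s-1$, counting missing positions as zero. So if the bundle has weight $W$ and heaviest item $w_{\max}$,
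$$\text{every pile has weight at least } W/s-w_{\max}. \tag{3}$$

**Lemma 1.** *There are at most $8\lambda^2$ profiles with a given first entry. Every nonempty bundle of weight $W$ with at most $\lambda$ items dominates a profile $\pi$ with $|\pi|\ge W/5$.*

*Proof.* Given $\pi_1$, a profile is determined by a non-decreasing sequence of $b+1$ exponents in $\{0,\dots,b\}$. There are at most $2^{2b+1}\le8\lambda^2$ such sequences.

Let $n(t)$ be the number of items of weight at least $t$, and put $t_i=2^{-i}w_{\max}$. Let $\pi$ have entries in $\{t_0,\dots,t_b\}$, and let $n_\pi(t)$ count its entries that are at least $t$. Choose $\pi$ so that $n_\pi(t_i)$ is the largest power of two not exceeding $n(t_i)$. The bundle dominates $\pi$.

For $t\in[t_b,t_0]$, pick $i$ with $t_i\le t<2t_i$. Then $n(t)\le2n_\pi(t_i)\le2n_\pi(t/2)$. Therefore $W=\int_0^{t_0} n(t)\,dt\le\lambda t_b+4|\pi|\le5|\pi|$. ∎

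The next lemma splits the change from one allocation to another into parts that can be carried out separately.

**Lemma 2.** *Let $X$ and $Y$ be allocations to the same agents. Let $F_1,\dots,F_s$, with $s\ge1$, be disjoint sets of items unused by $Y$. In polynomial time one can partition the agents into classes $\mathcal C_1,\dots,\mathcal C_s$ such that, for each $i$, every agent $a\notin\mathcal C_i$ has at most half the weight of $X_a$ in*
$$E_i=F_i\cup\bigcup_{a'\in\mathcal C_i}Y_{a'} .$$

*Proof.* Begin with empty classes. While some unclassified agent has more than half of its $X$-weight in some $E_i$, put it in $\mathcal C_i$. Then put all remaining agents in $\mathcal C_1$.

The sets $E_i$ stay disjoint and only grow. An agent classified in the loop has more than half of its weight in the set of its own class, and so less than half in any other. An agent classified at the end has at most half in each $E_i$ with $i\ne1$, and the last step does not change those sets. ∎

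In particular, if $a\notin\mathcal C_i$ holds a single item in $X$, that item lies outside $E_i$.

**Lemma 3 (mixing).** *Let $O$ be a set of papers, and let $X,Y$ be allocations to the agents outside $O$. Suppose the papers $j\in O$ have bundles that are disjoint from one another and from $Y$, and that each is divided into $q$ parts of weight at least $t_j>0$. For any $K\ge1$, one can compute an allocation $Z$ to all agents with*
$$\operatorname{cost}_K(Z)\le\Big(1-\frac1q\Big)\operatorname{cost}_{2^pK}(X)+\frac1q\operatorname{cost}_K(Y)+K\sum_{j\in O}\varphi_j(t_j).$$

*Proof.* Apply Lemma 2, taking $F_i$ to be the union of the $i$-th parts. Define $Z^i$ as follows. Papers of $O$ receive their $i$-th parts, agents of $\mathcal C_i$ receive their $Y$-bundles, and every other agent $a$ receives $X_a\setminus E_i$.

An agent outside $O$ holds its $Y$-bundle for one value of $i$. For each of the other $q-1$ values, it keeps its $X$-bundle if it is not spread in $X$. If it is spread, it keeps at least half of its weight, so its loss grows by at most a factor $2^p$. The bound therefore holds on average over $i$. Return the best $Z^i$. ∎

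Let $\mathrm{lost}$ denote the total price of all items that reserves have lost since they were created.

**Lemma 4 (granting).** *Suppose $\Delta(r)<\infty$ for $r=(j,w,\pi)$. The pool can be updated so that $r$ has a reserve of nominal weight at least $|\pi|/4$, the old reserves only lose items, and $\operatorname{cost}_H(P)+\mathrm{lost}$ increases by at most $\Delta(r)/2$.*

*Proof.* Read the output $P'$ of Subroutine 1 as a second pool. Each old reserve, and each paper spread in $P$, holds the items that its guards kept. The new reserve holds the claimants' items, with the entries of $\pi$ as nominal weights. It is empty in the first pool.

Form a bipartite multigraph between holders (agents and reserves) and items, with one edge for each incidence in each pool. At each item of degree two, pair its two edges. At each holder, sort the edges by decreasing weight and pair the first with the second, the third with the fourth, and so on. Reserves use nominal weights, and a paper spread in either pool uses its weight function from that pool. Other holders have at most two edges, so their order is irrelevant.

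Each edge lies in at most one pair of each kind, so the pairs form paths and even cycles. We can therefore color the edges with two colors so that every pair receives both. Each color uses every item at most once and respects the limits on bundle sizes. In each color, a holder receives weight at least
$$\tfrac12(\text{total weight of its edges}-\text{weight of its heaviest edge}). \tag{4}$$

We average the cost over the two colors.

- An agent spread in neither pool receives one of its two bundles in each color. It pays the average of its two costs.
- A paper spread only in $P'$ receives at least a quarter of its $P'$-weight, by (4) and balance. Its contribution to $\operatorname{cost}_H$ is at most $4^pH$ times its loss in $P'$. This is half of its contribution to $\operatorname{cost}_{\kappa H}(P')$.
- A paper spread in $P$ retains, in both colors, the items kept by its guards. Each of its other items is missing in exactly one color. By (4) and balance, it loses a fraction $x\le3/4$ of its weight. Convexity gives $(1-x)^{-p}\le1+\kappa x$ on $[0,3/4]$. Its average increase in cost is thus at most half the cost of its guards.
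- For the same reason, an old reserve loses items whose average total price is half the cost of its guards.
- The new reserve receives nominal weight at least $(|\pi|-\pi_1)/2\ge|\pi|/4$.

Hence the average of the new $\operatorname{cost}_H$ plus the newly lost price is at most
$$H\,D(P)+\tfrac12\big(L(P)+\operatorname{cost}_{\kappa H}(P')\big)=\operatorname{cost}_H(P)+\Delta(r)/2.$$
Take the better color and balance its allocation. ∎

By Lemma 1 there are polynomially many requests. A granted request has $\gamma(r)=0$ from then on, so it is never granted again. This proves the claims about time and calls in Theorem 1.

#### 7.1.2 The cost of the pool

Fix an allocation $Y$ of finite cost. Put $L^*=L(Y)$ and $M=H\,D(Y)$, and define $\operatorname{gap}(\cdot)=\operatorname{cost}_H(\cdot)-L^*$. From now on, $P$ and $Q$ have their final values.

If $\operatorname{cost}_K(X)\le L^*$ or $\operatorname{cost}_K(P)\le L^*$, the output already satisfies the required inequality for $Y$. Assume that both exceed $L^*$. Since $H\ge2K$,
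$$H\,D(X)\le2\operatorname{gap}(X),\qquad H\,D(P)\le2\operatorname{gap}(P),\qquad L^*-L(P)\le H\,D(P). \tag{5}$$
In particular, both gaps are nonnegative. By (2), $\operatorname{gap}(X)\le\beta M$.

Each spread paper of $X$ either has an old exit or has an item carrying at least a $1/(2q)$ fraction of its weight. So $V(\emptyset)\le L(X)+(2q)^pH\,D(X)$, and (5) gives
$$V_0:=V(\emptyset)-L^*\le c\,\eta\beta M. \tag{6}$$

Let $f=V(\emptyset)-V(Q)=\sum_{r\in Q}\gamma_r$. Lemma 4 and the granting rule give
$$\operatorname{gap}(P)+\mathrm{lost}\le\beta M+f/\eta. \tag{7}$$

A request that is not live has lost nominal weight at least $|\pi|/8$, whose price is at least $q\gamma_r$. By submodularity, $V(\emptyset)-V(Q_{\rm live})\ge\sum_{r\text{ live}}\gamma_r$. Therefore
$$V(Q_{\rm live})\le V(Q)+\mathrm{lost}/q. \tag{8}$$

#### 7.1.3 The cost of the matching

Put $\alpha=q^{2p+2}$ and $\Lambda=320q\alpha$.

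**Lemma 5.** $V(Q)-L^*\le\Lambda^pM+c\beta M/q$.

*Proof.* Call a spread paper $j$ of $Y$ *fine* if its heaviest item weighs at most $w(Y_j)/\Lambda$. Deal the bundle of each fine paper into $2\alpha$ piles. By (3), the last pile weighs at least $w(Y_j)/(4\alpha)$. By Lemma 1, there is a profile $\pi^j$ that is dominated by every pile and satisfies
$$|\pi^j|\ge\frac{w(Y_j)}{20\alpha},\qquad \pi^j_1\le\frac{w(Y_j)}\Lambda\le\frac{|\pi^j|}{16q}.$$
Thus $r_j=(j,w,\pi^j)$ is a request, and its fee is at most $H\Lambda^p\varphi_j(w(Y_j))$.

Suppose all these requests were added to $Q$. Fine papers could take their exits, the other spread papers of $Y$ could take their heaviest items, and all remaining agents could take their $Y$-bundles. This would cost at most $L^*+\Lambda^pM$. Let $U$ be the set of fine papers with $\gamma(r_j)>0$. Submodularity and the stopping rule give
$$V(Q)-L^*\le\Lambda^pM+\sum_{j\in U}\gamma(r_j)\le\Lambda^pM+\eta\sum_{j\in U}\Delta(r_j). \tag{9}$$
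If $U$ is empty, we are done.

Otherwise, consider the instance built in Steps 1 and 2 of Subroutine 1, which does not depend on the request. Define two allocations of it.

- In $P^\circ$, guards hold their items and all other agents hold their $P$-bundles. No paper is spread, and the cost is $L(P)$.
- In $Y^\circ$, guards hold nothing. Each paper of $U$ present in the instance holds its odd-numbered piles, which carry at least half of its $Y$-weight. All other agents hold their $Y$-bundles.

The $\alpha|U|$ even-numbered piles of the papers in $U$ are unused by $Y^\circ$. Apply Lemma 2 to $P^\circ$ and $Y^\circ$, with these piles as the sets $F_i$.

Fix a pile $F_i$, belonging to paper $j$. Give the agents of $\mathcal C_i$ their $Y^\circ$-bundles, and all other agents their $P^\circ$-bundles. Since $P^\circ$-bundles have at most one item, this is a valid allocation $Y^i$ that leaves $F_i$ unused. The claimants of $r_j$ can be served from $F_i$ at no cost. By (2),
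$$\Delta(r_j)\le\operatorname{cost}_{\beta\kappa H}(Y^i)-\operatorname{cost}_{\beta\kappa H}(P^\circ).$$

Only agents of $\mathcal C_i$ contribute to the right side, and the classes partition the agents. Summing over all piles gives
$$\alpha\sum_{j\in U}\Delta(r_j)\le\operatorname{cost}_{\beta\kappa H}(Y^\circ)-L(P)\le L^*+2^p\kappa\beta M+\kappa H\,D(P)+8qf-L(P).$$
The terms $\kappa H\,D(P)$ and $8qf$ bound the costs of the two kinds of guards. By (5) and (7), the right side is at most $c(\beta M+qf)$.

If $V(Q)\le L^*$, the lemma is trivial. Otherwise $f\le V_0\le c\eta\beta M$ by (6). Then (9) yields
$$V(Q)-L^*\le\Lambda^pM+c\,\frac{q\eta^2}{\alpha}\,\beta M,$$
and $q\eta^2/\alpha=1/q$. ∎

#### 7.1.4 Putting it together

Let $O_1$ and $O_2$ be the papers that take old exits and requested exits in $B$, respectively. We regard $B$ as an allocation to the other agents. Deal the $X$-bundles of $O_1$ into $q$ parts, and deal the reserves used by $O_2$ into $q$ parts by nominal weight. By (3), the parts weigh at least $w(X_j)/(2q)$ and $|\pi|/(16q)$, respectively. These are the arguments of $\varphi_j$ in the fees.

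First apply Lemma 3 to $B$ and $X$, with $O=O_1$ and parameter $2^pK$, ignoring the papers of $O_2$. Then apply it to the result and $P$, with $O=O_2$ and parameter $K$. In each application we restrict $X$ or $P$ to the relevant agents, which cannot increase their costs.

Each exiting paper contributes at most half of its fee to the resulting bound, and $(1-1/q)^2\ge1/2$. Hence
$$\operatorname{cost}_K(Z)\le\Big(1-\frac1q\Big)^2V(Q_{\rm live})+\Big(1-\frac1q\Big)\frac1q\operatorname{cost}_H(X)+\frac1q\operatorname{cost}_H(P).$$

The three coefficients sum to one. Put $x=V(Q)-L^*$, so that $f=V_0-x$. Subtracting $L^*$ and using (6)–(8), we get
$$\operatorname{cost}_K(Z)-L^*\le\Big(1-\frac1q\Big)^2x+\frac1q\Big(2\beta M+\frac{V_0-x}\eta\Big)\le\max\{x,0\}+\frac{c\beta M}q .$$
The last step uses that the total coefficient of $x$ lies in $[0,1]$.

Now apply Lemma 5, with $M=2^{p+1}K\,D(Y)$ and $\Lambda^p=320^pq^{d-1}$. This gives
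$$\operatorname{cost}_K(Z)\le L(Y)+c\,(q^{d-1}+\beta/q)\,K\,D(Y).$$
Since $\beta^{1/d}\le q\le4\beta^{1/d}$, the factor is at most $c_p\beta^{1-1/d}$. The algorithm does not depend on $Y$, so Theorem 1 follows. ∎

### 7.2 Proof of Theorem 2

Start from $\beta_0=\lambda^p$ and set $\beta_{\ell+1}=c_p\beta_\ell^{1-1/d}$. Then $\beta_\ell\le c_p^d\lambda^{p(1-1/d)^\ell}$. At depth $\ell^*$, the power of $\lambda$ is at most $2$.

A recursive call has the same items, no additional papers, and at most $\lambda$ plus the number of items additional unit agents. Each price is computed from polynomially many earlier numbers by a sum and a bounded number of products and quotients. So bit lengths grow by at most a polynomial factor per level, and the total time is $N^{O(\ell+1)}$.

For $\lambda=1$, the assignment problem is solved exactly by minimum-cost flow. Assume $\lambda\ge2$.

**Encoding.** Create $\mu$ *token* items for each reviewer $i$, and an item $e_{ij}$ for each pair without a conflict. Paper $j$ gives $e_{ij}$ the weight of reviewer $i$, and gives all other items weight zero. For each such pair, add a unit agent that pays $0$ for $e_{ij}$ or for a token of $i$, and $\infty$ in every other case.

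In an allocation of finite cost, each item $e_{ij}$ held by a paper uses up a token of $i$. Such an allocation therefore gives a partial assignment that respects all upper bounds and conflicts. Conversely, every feasible assignment gives an allocation with the same loss.

Run the solver with $K=1$. Let each paper keep at most its $\lfloor\lambda/2\rfloor$ heaviest reviewers, and call the kept pairs *protected*. They carry at least a third of the paper's weight, so the loss grows by at most a factor $3^p$.

**Completion.** We show how to increase the number of assigned pairs by one without removing a protected pair. Suppose paper $j$ has fewer than $\lambda$ reviewers. Then some reviewer $i$ has spare capacity.

Let $I$ be the set of reviewers assigned to $j$ or in conflict with $j$, so $|I|\le n/4$. If a reviewer outside $I$ has spare capacity, assign that reviewer to $j$. Otherwise $3n\mu/4\le m\lambda$. It follows that $\mu\le m/6$ and that the reviewers of $I$ carry at most $m\lambda/3$ pairs.

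At least $m-m/6-m/8=17m/24$ papers are neither assigned to $i$ nor in conflict with $i$. If one of them needs a reviewer, give it $i$. Otherwise these papers have at least $17m\lambda/48>m\lambda/3$ unprotected pairs. One such pair $(i',j')$ has $i'\notin I$. Replace it by $(i,j')$ and $(i',j)$.

Repeating this step gives a feasible assignment containing all protected pairs. The theorem follows with $C_p=3^pc_p^d$. ∎

### 7.3 Proofs of Corollaries 1 and 2

Let $W_{(t)}$ be the $t$-th smallest precision in the output for the loss $W^{-p}$. Theorem 2 gives $t\,W_{(t)}^{-p}\le2C_p\,m\,(\max_{A'}\Gamma(A'))^{-p}$, which is Corollary 1.

For rational $s>0$, put $p=\lceil s\rceil$ and
$$\varphi^{(s)}(W)=\min_i\ 2^{\lfloor-is\rfloor}\big(1+(2^i/W)^p\big),\qquad\varphi^{(s)}(0)=\infty. \tag{10}$$
Here $i$ ranges over a polynomially long interval of integers that contains $\lfloor\log_2W\rfloor$ for every attainable positive weight $W$. This loss is rational and $p$-regular.

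Every term in (10) is at least $W^{-s}/2$. The term with $i=\lfloor\log_2W\rfloor$ is at most $2^{s+1}W^{-s}$. Corollary 2 follows by running the depth-$\ell^*$ solver directly on the goods, with $K=1$ and losses $a_j\varphi^{(s)}$. If there is no limit on bundle size, take $\lambda$ to be the number of goods. ∎

### 7.4 Proof of Theorem 3

The precision-weighted mean of the scores of paper $j$ is sufficient for $\theta_j$. It has the law of $\theta_j+\sigma\xi$, where $\sigma=W_j^{-1/2}$ and $\xi$ is standard normal.

Let $e(\sigma,\tau)$ be the least probability of error in deciding whether $\theta>\tau$ from $\theta+\sigma\xi$, for $\theta\sim g$. If $\omega$ is the posterior probability of $\theta>\tau$, then $e(\sigma,\tau)=\mathbb E\min\{\omega,1-\omega\}$.

#### 7.4.1 Reduction to single papers

Let $\tau$ be the $k$-th largest of $m-1$ independent draws from $g$, and put $e_j=\mathbb E\,e(W_j^{-1/2},\tau)$. We claim that
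$$\sum_je_j\le R(A)\le4\sum_je_j. \tag{11}$$

Paper $j$ belongs to $\mathcal T_k^*$ exactly when $\theta_j$ exceeds the $k$-th largest of the other qualities. Even a rule that is told those qualities errs on $j$ with probability at least $e_j$. This proves the lower bound.

For the upper bound, draw each $\theta'_j$ independently from the posterior of $\theta_j$, and accept the top $k$ papers according to $\theta'$. The pairs $(\theta_j,\theta'_j)$ are independent across $j$, and each coordinate has law $g$.

Change $\theta$ into $\theta'$ one coordinate at a time. At step $j$, the $k$-th largest of the other coordinates has the law of $\tau$ and is independent of $(\theta_j,\theta'_j)$. The top-$k$ set changes only if this value separates $\theta_j$ from $\theta'_j$, and it then changes by one swap. Given the scores, $\theta_j$ and $\theta'_j$ are independent and identically distributed. So a swap has probability $\mathbb E\,2\omega(1-\omega)\le2e_j$. Each swap contributes at most $2$ to the symmetric difference, which proves (11).

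#### 7.4.2 A fixed threshold

Let $J(x)=g(G^{-1}(1-x))$ be the density at the point with upper tail mass $x$. For log-concave $g$, the function $J$ is concave on $(0,1)$ (Bobkov, 1996). Indeed, $J'(x)=-(\log g)'(G^{-1}(1-x))$ is non-increasing. We will use that every nonnegative concave function $\psi$ on $(0,1)$ satisfies
$$\psi(v)\min\Big\{\frac xv,\frac{1-x}{1-v}\Big\}\le\psi(x)\le\psi(v)\max\Big\{\frac xv,\frac{1-x}{1-v}\Big\}. \tag{12}$$

Fix $\tau$ and put $v=1-G(\tau)$. We show that, up to universal constants,
$$e(\sigma,\tau)\asymp\min\{v,\ 1-v,\ \sigma g(\tau)\}. \tag{13}$$
By reflection, we may assume $v\le1/2$.

*Lower bound.* By (12), $J\ge g(\tau)/2$ on $[v/2,3v/2]$. Hence each of the intervals $[\tau-\sigma,\tau]$ and $[\tau,\tau+\sigma]$ has prior mass at least $a=\frac12\min\{v,\sigma g(\tau)\}$.

For every $\theta$ in these intervals, the density of the observation is at least the pointwise minimum of the two densities $\mathcal N(\tau\pm\sigma,\sigma^2)$. That minimum has integral $\mathbb P(|\xi|>1)$. So every test errs with probability at least $a\,\mathbb P(|\xi|>1)$.

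*Upper bound.* Always answering "no" has error $v$. It remains to treat $\sigma\le z:=v/g(\tau)$.

By (12), the density to the right of $\tau$ is at most $2g(\tau)$. To the left of $\tau$ it is at most $(1-G)/z$, which implies $1-G(\tau-x)\le v\exp(x/z)$ for $x\ge0$. Consequently
$$\mathbb P(|\theta-\tau|\le x)\le g(\tau)\,x\,\big(2+\exp(x/z)\big).$$
Comparing the observation with $\tau$ errs only if $|\theta-\tau|\le\sigma|\xi|$. The error is thus at most $\sigma g(\tau)\,\mathbb E\big[|\xi|(2+\exp|\xi|)\big]$. This proves (13).

#### 7.4.3 The random threshold

The variable $X=1-G(\tau)$ has the Beta$(k,m-k)$ law. Its mean is $x_0=k/m$ and its variance is $x_0(1-x_0)/(m+1)$.

The function $\psi(x)=\min\{x,1-x,\sigma J(x)\}$ is concave, and $\psi(x_0)=\rho(\sigma^{-2})$. Jensen's inequality gives $\mathbb E\,\psi(X)\le\psi(x_0)$. In the other direction, (12) gives
$$\frac{\mathbb E\,\psi(X)}{\psi(x_0)}\ge1-\frac{\mathbb E|X-x_0|}{2x_0(1-x_0)}\ge1-\frac1{2\sqrt{(m+1)x_0(1-x_0)}}\ge1-\frac1{\sqrt3}.$$
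Together with (13), this shows $e_j\asymp\rho(W_j)$. The theorem now follows from (11). ∎

### 7.5 Proof of Proposition 1

Take $\mu=1$ and $m$ groups of $\lambda$ reviewers, with no conflicts. For $j\ge2$, group $j$ has precision $m^2$ on paper $j$. For every $j$, group $j+1$ (cyclically) has precision $z$ on paper $j$. All other precisions are $1$.

Since all precisions are at least $1$, Theorem 3 gives $R(A)\asymp\sum_jW_j(A)^{-1/2}$. Assigning group $j$ to paper $j$ has risk $O(1/\sqrt\lambda)$. The *shifted* assignment, which gives group $j+1$ to paper $j$, has risk $\Omega(m/\sqrt{z\lambda})$.

(a) Let $z=2$. Paper 1 reaches precision $2\lambda$ only by taking all of group 2. Paper 2 then needs all of group 3, and so on. So the shifted assignment is the only one with $\Gamma\ge2\lambda$. PeerReview4All is at least as fair as its candidate that maximizes the smallest assigned similarity, and that candidate has $\Gamma\ge2\lambda$. It therefore returns the shifted assignment.

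(b) Let $z=2m$. Maximizing total similarity means minimizing the sum of the assigned variances. Every feasible assignment is a union of $\lambda$ perfect matchings between groups and papers. The shift has total variance $1/2$, while every other perfect matching contains a pair of variance $1$. So the shifted assignment is the unique optimum. ∎

### 7.6 Proofs of Theorem 4 and Corollary 3

Replace every precision below $T/(2\lambda)$ by zero. An assignment with $\Gamma\ge T$ keeps at least half the precision of each paper.

Let $\hat g$ be the estimate of $g_k$. Using (10), define
$$\varphi(W)=\min\{u_k,\ \hat g\,\varphi^{(1/2)}(W)\}\quad\text{for }W>0,\qquad\varphi(0)=\infty .$$
This loss is $1$-regular, and it is within universal constants of $\rho$ at all attainable positive weights.

Apply Theorem 2 with $p=1$ and depth $\ell^*$. The output $A$ has finite loss, so every paper has a reviewer of precision at least $T/(2\lambda)$. Restoring the original precisions can only decrease $\rho$. Hence, for every feasible $A'$ with $\Gamma(A')\ge T$,
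$$\sum_j\rho(W_j(A))\le O(1)\sum_j\rho(W_j(A')).$$
Theorem 3 converts this into the bound of Theorem 4.

For Corollary 3, note that the generalized least-squares estimate of $\theta_j$ is sufficient and has variance $1/W_j(\mathcal R)$. The proof of Theorem 3 therefore applies unchanged. Also, $W_j$ is monotone, because an additional score cannot increase this variance.

For each set $\mathcal R$ of $\lambda$ reviewers, define a weight function by the marginal gains of $W_j$ along a fixed ordering of $\mathcal R$, with weight zero outside $\mathcal R$. It equals $W_j$ on $\mathcal R$. By submodularity and monotonicity, it is at most $W_j$ on every set. These functions form a list of size at most $n^\lambda$ that represents $W_j$ on all feasible assignments. Apply Theorem 2 with the loss $\varphi$ above. ∎

## 8 Discussion

The expected number of wrong decisions has a simple form, and for every fixed $\lambda$ it can be minimized within a universal constant in polynomial time. Max-min fairness can conflict sharply with accuracy on a given matrix. Theorem 4 therefore lets a program chair choose a fairness level and optimize accuracy against that benchmark.

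The results have several limits. The constants are large and the running time is impractical, so the algorithm shows what is attainable and is not ready for deployment. The risk averages over a distribution of paper qualities, and we do not obtain instance optimality for worst-case exact recovery. The completion step uses the assumption that conflicts are not too dense.

Two questions seem most natural. The first is whether a universal constant can be achieved in time $F(\lambda)\,N^{O(1)}$ for some function $F$. The second is whether the guarantee extends to multi-round reviewing, where later reviewers are chosen after the first scores are known.

## References

- Y. Azar, D. Panigrahi and O. Vardi (2026). Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan. arXiv:2612.30711.
- É. Bamas and L. Rohwedder (2023). Better trees for Santa Claus. *STOC*.
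- N. Bansal and M. Sviridenko (2006). The Santa Claus problem. *STOC*.
- S. Barman, U. Bhaskar, A. Krishna and R. G. Sundaram (2020). Tight approximation algorithms for p-mean welfare under subadditive valuations. arXiv:2005.07370.
- M. Bateni, M. Charikar and V. Guruswami (2009). MaxMin allocation via degree lower-bounded arborescences. *STOC*.
- S. Bobkov (1996). Extremal properties of half-spaces for log-concave distributions. *Annals of Probability* 24.
- D. Chakrabarty, J. Chuzhoy and S. Khanna (2009). On allocating goods to maximize fairness. *FOCS*.
- M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha and M. Li (1999). Approximation algorithms for directed Steiner problems. *Journal of Algorithms* 33.
- L. Charlin and R. Zemel (2013). The Toronto Paper Matching System. *ICML Workshop on Peer Reviewing and Publishing Models*.
- B. R. Chaudhury, J. Garg and R. Mehta (2021). Fair and efficient allocations under subadditive valuations. *AAAI*.
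- T. Cover and P. Hart (1967). Nearest neighbor pattern classification. *IEEE Transactions on Information Theory* 13.
- M. Cui, C. Dai, Y. E. Xu and F. Fang (2026). A unified framework for scalable and robust paper assignment. arXiv:2601.14402.
- B. Efron and C. Stein (1981). The jackknife estimate of variance. *Annals of Statistics* 9.
- N. Garg, T. Kavitha, A. Kumar, K. Mehlhorn and J. Mestre (2010). Assigning papers to referees. *Algorithmica* 58.
- M. Goldberger and N. Rudi (2026). A simple and general approach to top-k selection. arXiv:2610.26407.
- K. Jain and V. Vazirani (2001). Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM* 48.
- S. Jecmen, H. Zhang, R. Liu, N. B. Shah, V. Conitzer and F. Fang (2020). Mitigating manipulation in peer review via randomized reviewer assignments. *NeurIPS*.
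- A. Kobren, B. Saha and A. McCallum (2019). Paper matching with local fairness constraints. *KDD*.
- W. Li (2026). Constant-factor approximation for generalized max-min degree arborescence in quasi-polynomial time. arXiv:2612.27203.
- J. Payan and Y. Zick (2022). I will have order! Optimizing orders for fair reviewer assignment. *IJCAI*.
- L. S. Shapley (1962). Complements and substitutes in the optimal assignment problem. *Naval Research Logistics Quarterly* 9.
- D. Shmoys and É. Tardos (1993). An approximation algorithm for the generalized assignment problem. *Mathematical Programming* 62.
- I. Stelmakh, N. B. Shah and A. Singh (2018). PeerReview4All: Fair and accurate reviewer assignment in peer review. arXiv:1806.06237.
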